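# Exact Penalty Thresholds for Tempered Information Criteria in Nonparametric vs. Parametric Model Comparisons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An information criterion with penalty $a$ per parameter can be defined for any model with a prior, by averaging the log-likelihood over the posterior that uses the likelihood to the power $1/(2a)$. This tempered criterion includes Watanabe's WBIC and agrees asymptotically with the usual criterion in regular parametric models. We determine exactly which nondecreasing penalties make it consistent in every nonparametric vs. parametric comparison. We assume independent observations, a nonparametric model whose effective dimension diverges but is $o(n/a)$, and densities within a factor $e^\Lambda$ of one another. The nonparametric model and its prior are otherwise arbitrary. The necessary and sufficient condition is
$$\lim_{n\to\infty} a(n)>\frac{\Lambda}{2\log\{\Lambda/(1-e^{-\Lambda})\}}.$$
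For bounded equicontinuous log-densities and a regular design, the threshold is the AIC penalty. For polynomial density ratios and effective dimensions, a subpolynomial penalty must outgrow $\log n/\log\log n$. The main tool is a finite-sample exponential inequality that bounds posterior loss by training loss, with no complexity term. It also gives exponential bounds on error rates and an oracle inequality.

**Keywords:** Consistency, Error rate, Information criteria, Logspline model, Tempered posterior, WBIC.

## 1 INTRODUCTION

Much of the theory of model selection asks when the probability of choosing the wrong model tends to zero. Consider criteria that subtract $a(n)d$ from the maximized log-likelihood of a model with $d$ parameters. In regular models of fixed dimension, the classical conditions are $a(n)\to\infty$ and $a(n)/n\to0$ (Nishii 1984). Joo, Casella and Wells (2006) took up the comparison of a nonparametric with a parametric model. For the logspline models of Stone (1991), with $d=o(n^{1/2-\delta})$, they gave the sufficient conditions $a(n)\to\infty$ and $a(n)d/n\to0$. In linear regression of growing dimension, a constant penalty can already be enough (Shao 1997; Bai, Fujikoshi and Hu 2018).

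These results use the linear structure of the larger model. A nonparametric candidate may instead have free knots, or be a mixture or a neural network. We ask which penalties are safe whatever its structure.

Since a parameter count is not always available, we use a form of the criterion that does not need one. Give a model $\mathcal M$ a prior $\Pi$, and let $\ell(\theta)$ be its log-likelihood. Define
$$IC^{\mathcal M}=\langle\ell\rangle,\qquad 
\langle g\rangle=\frac{\int g\,e^{\beta\ell}\,d\Pi}{\int e^{\beta\ell}\,d\Pi},\qquad \beta=\frac1{2a}. \tag{1}$$
The candidate with the largest value is selected. For $a=\frac12\log n$, this is the WBIC of Watanabe (2013), up to sign.

**Example 1** *Normal regression splines*

Take $d$ linearly independent regressors, a known variance and a flat prior. The tempered posterior is normal. Its mean is the least squares estimate and its covariance is $2a$ times the inverse information matrix. Hence $IC^{\mathcal M}=\max_\theta\ell(\theta)-ad$ exactly. Laplace's method gives the same formula asymptotically in regular models of fixed dimension.

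Watanabe (2013) established the asymptotics of (1) for analytic models of fixed dimension. For nonparametric vs. parametric comparisons, consistency has been studied for other criteria, notably Bayes factors (Dass and Lee 2004; Ghosal, Lember and van der Vaart 2008) and data splitting (Yang 2007).

The closest methods come from the theory of Gibbs estimators. Catoni (2004) bounded expected risks at small powers by comparing second and third cumulants, an idea used in Lemma 1 below. Leung and Barron (2006) obtained expected-risk bounds in normal regression at powers up to $1/2$. The usual high-probability bounds contain the divergence of the posterior from the prior. Localization (Zhang 2006; Catoni 2007) can remove that term when the power is small enough.

Our contribution is to identify the critical power for models with bounded density ratios and to prove a tail bound, free of any complexity term, at every smaller power. This yields necessary and sufficient consistency conditions. Necessity always refers to consistency over a whole class of comparisons. A particular model may tolerate a smaller penalty.

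Section 2 describes the candidate models. Section 3 gives the inequality and the consistency conditions, and applies them to the AIC, BIC, RIC and HQ penalties. Section 4 treats finite samples. Detailed proofs are in the Appendix.

## 2 CANDIDATE MODELS

Let $y_1,\dots,y_n$ be independent, with true positive densities $f_T(\cdot|x_i)$ and fixed predictors $x_i$. A candidate $\mathcal M$ is a jointly measurable family of densities $f_\theta(\cdot|x)$, together with a probability measure $\Pi$ on an arbitrary parameter space. Both may depend on $n$. We write $\nu(g)$ for $\int g\,d\nu$, and $\ell_T$ for the true log-likelihood. Put
$$l_i(\theta)=\log\frac{f_\theta(y_i|x_i)}{f_T(y_i|x_i)},\qquad \lambda(\theta)=\sum_i l_i(\theta),$$
so that $IC^{\mathcal M}-\ell_T=\langle\lambda\rangle$. Three features of a candidate will matter.

1) The *loss* of $\theta$ is the total Kullback–Leibler divergence $K(\theta)=\sum_ik_i(\theta)$, where $k_i=-E\,l_i$. We call $\langle K\rangle$ the posterior loss.

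2) The candidate has *spread at most* $\Lambda>0$ if, for each $i$ and $y$, the number $\log f_T(y|x_i)$ and all the numbers $\log f_\theta(y|x_i)$ lie in an interval of length $\Lambda$. Throughout, $L=2+\Lambda$.

3) The *effective dimension* at scale $t>0$ is
$$J_t=\frac2t\,Q_t(K),\qquad dQ_t\propto e^{-K/t}\,d\Pi .$$
We abbreviate $J=J_a$ and $\bar J=J_{4La}$. The measure $Q_t$ is the localized prior of Catoni (2007); see also Mourtada, Vaškevičius and Zhivotovskiy (2023).

In Example 1, $J_t=d+2\min K/t$, so the effective dimension counts both parameters and approximation error. In general $J_t=2g'(1/t)/t$, where $g(\tau)=-\log\Pi(e^{-\tau K})$ is concave. Its order can therefore be read from the increments of $g$.

**Example 2** *Spread and effective dimension*

- Consider a logspline model $f_\theta(y|x)\propto\exp\{\sum_{j\le d}\theta_jB_j(x,y)\}$ for $y\in[0,1]$, where $B_j\ge0$ and $\sum_jB_j\le1$. Let $\Pi$ be uniform on $[-B,B]^d$. If $|\log f_T|\le2B$, the spread is at most $4B$. If also $K-\min K\asymp n|\theta-\theta^*|^2/d$, then
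$$g(\tau)=\tau\min K+\tfrac d2\log(1+\tau n/d)+O(d).$$
Hence $J_t\asymp d+\min K/t$ for $td\le n$.
- For a fixed regular model containing the truth, with compact parameter space and positive continuous prior density, the same calculation shows that $J_t$ is bounded.
- For identically distributed observations and a fixed prior with $-\log\Pi(k_1\le\epsilon)\asymp\epsilon^{-1/(2s)}$ as $\epsilon\to0$, we have $J_t\asymp(n/t)^{1/(2s+1)}$ as $n/t\to\infty$.

## 3 CONDITIONS FOR CONSISTENT CRITERIA IN GENERAL MODELS

Let $a=a(n)$ be positive and nondecreasing. The familiar choices are:

- AIC: $a(n)=1$ (Akaike 1973).
- BIC: $a(n)=\frac12\log n$ (Schwarz 1978).
- RIC: $a(n)=\log d_\cup$, where $d_\cup$ is the total number of available parameters (Foster and George 1994).
- HQ: $a(n)=\log\log n$ (Hannan and Quinn 1979).

Define the critical power and the critical penalty by
$$\beta^*=\frac1\Lambda\log\frac{\Lambda}{1-e^{-\Lambda}},\qquad a^*(\Lambda)=\frac1{2\beta^*}.$$
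Then $a^*(\Lambda)\to1$ as $\Lambda\to0$, and $a^*(\Lambda)\sim\Lambda/(2\log\Lambda)$ as $\Lambda\to\infty$. Its values at $\Lambda=1,5,10$ are about $1.09$, $1.55$ and $2.17$. For $a>a^*(\Lambda)$, put
$$c=\frac{\beta^*-\beta}{4L}. \tag{2}$$

**Theorem 1** *Let $\mathcal M$ have spread at most $\Lambda$, and let $a>a^*(\Lambda)$. For every sample size, design and prior,*
$$E\exp\Big[\frac{c^2}{4}\big\{IC^{\mathcal M}-\ell_T+c\,\langle K\rangle\big\}\Big]\le1. \tag{3}$$
*If $a\le a^*(\Lambda)$, no positive constants depending only on $a$ and $\Lambda$ can take the places of $c^2/4$ and $c$ in (3).*

**Proof** We outline the argument, which is given in full in Appendix A. At powers up to $\beta^*$, each observation contributes no more to (1) than its leave-one-out log predictive density. This gives a bound in expectation. The criterion can be very sensitive to a single observation, so we first average it over slightly larger powers. Averaging increases its value, and integration by parts bounds the sensitivity of the average in terms of its negative drift. A free-knot logspline model proves the converse. ■

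Thus, above the threshold, a candidate with large posterior loss must also fit the observed data worse than the truth does, except on an exponentially unlikely event. The size of the model plays no role.

Now let $\mathcal M_1$ be nonparametric and $\mathcal M_2$ parametric. We require that
$$J^{\mathcal M_1}\to\infty\qquad\text{and}\qquad \frac{a(n)\bar J^{\mathcal M_1}}{n}\to0. \tag{4}$$
Following Joo, Casella and Wells (2006), we distinguish two cases.

- *Case* (i), the parametric model is wrong: $\inf K^{\mathcal M_2}\ge k_0n$ for some $k_0>0$. The correct choice is $\mathcal M_1$.
- *Case* (ii), the parametric model is right: it contains the truth and $\bar J^{\mathcal M_2}=O(1)$. The correct choice is $\mathcal M_2$.

A *comparison* is a sequence of such pairs that satisfies (4), falls under one of these cases, and has a common spread bound $\Lambda=\Lambda_n$. The criterion is *consistent over a class* if its error rate tends to zero for every comparison in the class.

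**Theorem 2** *Let $a(n)$ be positive and nondecreasing, with limit $a_\infty\le\infty$. The criterion (1) has the following properties.*

*(a) Fix $\Lambda>0$. It is consistent over the comparisons with spread bound $\Lambda$ if and only if $a_\infty>a^*(\Lambda)$. If $a_\infty<a^*(\Lambda)$, its error rate tends to one for a pair of models and priors that do not depend on $n$.*

*(b) It is consistent over all comparisons with a constant spread bound if and only if $a(n)\to\infty$.*

*(c) Suppose $a(n)=n^{o(1)}$. Consider the comparisons for which, for some $C,\gamma>0$ and all large $n$,*
$$\Lambda_n=C\log n,\qquad J^{\mathcal M_1}\ge n^\gamma,\qquad a(n)\bar J^{\mathcal M_1}\le n^{1-\gamma}.$$
*It is consistent over this class if and only if $a(n)\log\log n/\log n\to\infty$.*

*(d) Let $x_i,y_i\in[0,1]$, with Lebesgue densities, and let the empirical distribution of the $x_i$ converge to a law with full support. Consider the comparisons with a constant spread bound in which the true and candidate log-densities, for all $n$, lie in some compact subset of $C([0,1]^2)$. It is consistent over this class if and only if $a_\infty>1$.*

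**Proof** Sufficiency follows from the error bound of Theorem 3 below. In (d) we first restrict each prior to a neighbourhood of the truth, where the spread is small. Necessity is proved with logspline models. See Appendix B. ■

**Remark 1** *The four penalties*

For the criterion (1), part (b) shows that the conditions of Joo, Casella and Wells extend to all models of bounded spread, and that $a(n)\to\infty$ is then necessary. BIC is consistent over all four classes. So is RIC when $d_\cup$ grows as a power of $n$. HQ is consistent over classes (a), (b) and (d), but not over (c). AIC lies exactly on the boundary for class (d): it fails, and every larger constant succeeds.

**Remark 2** *Generalized linear models*

In logistic regression the spread is at most $\Lambda$ if, at each $x_i$, the true and candidate logits lie in an interval of length $\Lambda$. Inequality (3) also holds in Poisson regression under the same condition on the log means. To see this, replace a count with mean $\mu$ by $m$ Bernoulli variables with mean $\mu/m$. For large $m$ the spread is at most $\Lambda$. At fixed counts, $\lambda$ and $K$ converge uniformly in $\theta$ to their Poisson versions, and Fatou's lemma applies. Normal regression is treated in Section 4.3.

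Theorem 1 also has a consequence for maximum likelihood. We do not claim that its constant is sharp.

**Corollary 1** *Let $\mathcal M$ be a logspline model with arbitrary knots and design. Suppose its coefficients range over a convex body in $\mathbb R^d$ and its spread is at most $\Lambda$. For $a>a^*(\Lambda)$ and $t\ge0$,*
$$P\{\max_\theta\ell(\theta)-\ell_T\ge2ad+t\}\le e^{-c^2t/4}.$$

**Proof** See Appendix C. ■

For these models, the classical criterion therefore chooses a correct model of fixed dimension with probability tending to one if its limiting penalty exceeds $2a^*(\Lambda)$ and $d\to\infty$, at any rate.

## 4 MODEL SELECTION ERROR RATES IN FINITE SAMPLES

The results of this section hold for every $n$. No candidate has to be parametric, so they also cover nonparametric vs. nonparametric comparisons.

### 4.1 Two Candidate Models

**Theorem 3** *Let $\mathcal M$ and $\mathcal M'$ have spread at most $\Lambda$, and let $a>a^*(\Lambda)$. If $\bar J^{\mathcal M'}\le cJ^{\mathcal M}/(192L)$, then*
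$$P\big(IC^{\mathcal M}\ge IC^{\mathcal M'}\big)\le4\exp\big(-c^3aJ^{\mathcal M}/64\big).$$

**Proof** See Appendix D. ■

Under the sufficient condition of Theorem 2(a), the error rate is thus exponentially small in $n$ in Case (i), and in $a(n)J^{\mathcal M_1}$ in Case (ii). The latter exponent has the same order as that of $P(\chi^2_d>2ad)$, the probability that a correct model in Example 1 is preferred to the truth.

### 4.2 Many Candidate Models

**Corollary 2** *Let $\mathcal M_1,\dots,\mathcal M_p$ have spread at most $\Lambda$, let $a>a^*(\Lambda)$, and let $\widehat{\mathcal M}$ maximize (1). Then*
$$E\langle K\rangle^{\widehat{\mathcal M}}\le\frac Lc\min_jE\langle K\rangle^{\mathcal M_j}+\frac4{c^3}\log p.$$
*For each $\epsilon>0$ there are $a_0$ and $C$, depending only on $\epsilon$ and $\Lambda$, such that for $a\ge a_0$ the two coefficients may be replaced by $1+\epsilon$ and $C$.*

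**Proof** See Appendix E. ■

The benchmark is the actual risk of the best candidate at the same power. No upper bound for that risk, through entropy or prior mass, is involved.

### 4.3 Normal Regression

With normal errors no boundedness is needed, and a separate argument gives much better constants.

**Theorem 4** *Suppose that the true and candidate models have independent normal errors with the same known variance. Let $\Pi$ be any prior on the mean vector, let $a>1$, and let $0<\delta\le1-1/a$. For $t\ge0$,*
$$P\big\{IC^{\mathcal M}-\ell_T+(1-1/a-\delta)\langle K\rangle\ge t\big\}\le e^{-\delta t}.$$

**Proof** See Appendix F. ■

In particular, the criterion exceeds the true log-likelihood by $t$ with probability at most $e^{-(1-1/a)t}$. For the BIC penalty this approaches the bound $e^{-t}$ that Markov's inequality gives for a log Bayes factor against the true density.

## 5 SUMMARY

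For tempered information criteria, the penalty needed for consistency over all nonparametric vs. parametric comparisons is determined by the allowed density ratios. The threshold is $a^*(\Lambda)$ at spread $\Lambda$. It is the AIC penalty for the equicontinuous class, and it has order $\log n/\log\log n$ for the polynomial class. Above $a^*(\Lambda)$, one inequality gives consistency, exponential error bounds and an oracle inequality for arbitrary priors. The thresholds are exact in the worst case. The numerical constants in Theorems 1 and 3 have not been optimized and are too small to calibrate a test in practice.

## APPENDIX

## A Proof of Theorem 1

Let $E_i$ denote expectation over $y_i$ alone. We have $|l_i|\le\Lambda$ and $E_ie^{l_i}=1$. Since $e^x-1-x\ge x^2/L$ for $x\ge-\Lambda$,
$$E_il_i^2\le Lk_i. \tag{5}$$
The definition of $\beta^*$ says that $e^{-\Lambda\beta^*}=\int_0^1e^{-\Lambda u}du$. Hence $0<\beta^*\le1/2$ and $e^{\Lambda\beta^*}\le1+\Lambda$. For $0\le b\le\beta^*$ put
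$$q(b)=\frac{e^{\Lambda(\beta^*-b)}-1}{e^{\Lambda\beta^*}-1}.$$
This function decreases from 1 to 0, and $q(b)\ge\beta^*-b$.

**Lemma 1** *Let $\nu$ be a probability measure on the parameter space that does not depend on $y_i$, and let $\psi(u)=\log\nu(e^{ul_i})$. Then $\psi'(\beta^*)\le\psi(1)$, and*
$$E_i\psi'(b)\le-q(b)\,\nu(k_i),\qquad0\le b\le\beta^*.$$

**Proof** The derivatives $\psi''$ and $\psi'''$ are the second and third central moments of $l_i$ under a tilt of $\nu$. The spread bound gives $|\psi'''|\le\Lambda\psi''$, so $e^{\Lambda u}\psi''(u)$ is nondecreasing. Define $h$ by $h(e^{-\Lambda u})=\psi'(u)$. Then $h'(e^{-\Lambda u})=-e^{\Lambda u}\psi''(u)/\Lambda$, so $h$ is convex. By Jensen's inequality,
$$\psi(1)=\int_0^1h(e^{-\Lambda u})\,du\ge h(e^{-\Lambda\beta^*})=\psi'(\beta^*).$$
Since $e^{-\Lambda b}=q(b)+\{1-q(b)\}e^{-\Lambda\beta^*}$, convexity also gives
$$\psi'(b)\le q(b)\psi'(0)+\{1-q(b)\}\psi(1).$$
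Finally, $E_i\psi'(0)=-\nu(k_i)$ and $E_i\psi(1)\le\log E_i\nu(e^{l_i})=0$. ■

**Lemma 2** *Let $0<\delta\le(\beta^*-\beta)/2$ and*
$$0\le r\le e^{-(\beta+\delta)\Lambda}\{q(\beta+\delta)-\delta/2\}.$$
*Then $E\exp\{s_0\langle\lambda+rK\rangle\}\le1$, where $s_0=\delta^2/(16L^2)$.*

**Proof** We use the weight function familiar from the van Trees inequality (Gill and Levit 1995), and differentiate a moment generating function as in Chatterjee (2007). All random variables below are bounded.

For $b\in[\beta,\beta+\delta]$ define
$$\Phi(b)=\log\int e^{b\lambda+(b-\beta)rK}d\Pi,\qquad d\mu_b=e^{b\lambda+(b-\beta)rK-\Phi(b)}d\Pi.$$
The function $\Phi$ is convex, $\Phi'(b)=\mu_b(\lambda+rK)$, and $\mu_\beta$ is the posterior in (1). On the same interval let
$$w(b)=\frac2\delta\sin^2\frac{\pi(b-\beta)}\delta .$$
It vanishes at both endpoints, and
$$\int w=1,\qquad\int|w'|=\frac4\delta,\qquad\int\frac{w'^2}{w}=\frac{4\pi^2}{\delta^2}.$$
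Set
$$Y=\int w\,\Phi'\,db=-\int w'\,\Phi\,db.$$
Convexity gives $Y\ge\langle\lambda+rK\rangle$. Moreover,
$$Y=\sum_iX_i,\qquad X_i=\int w(b)\,\mu_b(l_i+rk_i)\,db.$$

Fix $i$. Let $\nu_b$ be the probability measure proportional to $e^{-bl_i}\mu_b$. It does not depend on $y_i$. Put
$$\psi_b(u)=\log\nu_b(e^{ul_i}),\qquad v_i=\int w(b)\,\nu_b(k_i)\,db.$$
For $0\le u\le b$, the tilt of $\nu_b$ by $e^{ul_i}$ has density at most $e^{b\Lambda}\le L$ with respect to $\nu_b$. At $u=b$ this tilt is $\mu_b$, so $\mu_b(l_i)=\psi_b'(b)$. Lemma 1 and the condition on $r$ give
$$E_iX_i\le\{-q(\beta+\delta)+re^{(\beta+\delta)\Lambda}\}v_i\le-\frac\delta2v_i. \tag{6}$$
Because $0\le r\le1$, we have $E_i(l_i+rk_i)^2\le E_il_i^2$. Jensen's inequality, the density bound and (5) then give
$$E_iX_i^2\le L^2v_i. \tag{7}$$

The difference $\Phi(b)-\psi_b(b)$ does not depend on $y_i$. Hence $Y=Y_{-i}+\Delta_i$, where $Y_{-i}$ does not depend on $y_i$ and
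$$\Delta_i=-\int w'(b)\,\psi_b(b)\,db.$$
We have $\psi_b(b)=\int_0^b\psi_b'(u)\,du$, with $b\le1/2$ and $\psi_b'(u)^2\le L\nu_b(l_i^2)$. Therefore $E_i\psi_b(b)^2\le L^2\nu_b(k_i)/4$. By the Cauchy–Schwarz inequality,
$$E_i\Delta_i^2\le\frac{4\pi^2}{\delta^2}\int w(b)\,E_i\psi_b(b)^2\,db\le\frac{\pi^2L^2}{\delta^2}v_i. \tag{8}$$

Let $0\le s\le s_0$. Since $|\Delta_i|\le2\Lambda/\delta$, we have $|s\Delta_i|\le1$, and so $|e^{s\Delta_i}-1|\le2s|\Delta_i|$. From (6)–(8),
$$E_i(X_ie^{s\Delta_i})\le-\frac\delta2v_i+\frac{2\pi sL^2}\delta v_i\le0.$$
Consequently
$$\frac d{ds}Ee^{sY}=\sum_iE\big\{e^{sY_{-i}}E_i(X_ie^{s\Delta_i})\big\}\le0,$$
and $Ee^{s_0Y}\le1$. ■

To obtain (3), take $\delta=(\beta^*-\beta)/2$. Then $q(\beta+\delta)\ge\delta$, so $r=\delta/(2L)=c$ is allowed, and $s_0=c^2/4$.

*The converse.* Let $f_T$ be uniform on $[0,1]$. Divide this interval into $m$ equal cells, and each cell into $M\ge2$ equal pieces. The parameter $\theta=(\theta_1,\dots,\theta_m)$ selects one piece in each cell, and the prior is uniform. Let $f_\theta$ equal $He^{-\Lambda}$ on the selected pieces and $H$ elsewhere, where
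$$H=\{1-(1-e^{-\Lambda})/M\}^{-1}.$$
We call this the *notch model*. It is a piecewise constant logspline model with free knots. Its spread is at most $\Lambda$, because $1\le H\le e^\Lambda$. Its loss does not depend on $\theta$:
$$K=n(\Lambda/M-\log H)=\frac nM(\Lambda-1+e^{-\Lambda})+O(n/M^2).$$

Let $N_{ju}$ count the observations in piece $u$ of cell $j$. Put $N_j=\sum_uN_{ju}$ and $\rho=\max_jN_j/M$. Then
$$\lambda=n\log H-\Lambda\sum_jN_{j\theta_j}.$$
The coordinates of $\theta$ are independent under the tempered posterior. At least $M-N_j$ pieces of cell $j$ are empty, so when $\rho<1$,
$$\langle N_{j\theta_j}\rangle=\frac{\sum_uN_{ju}e^{-\beta\Lambda N_{ju}}}{\sum_ue^{-\beta\Lambda N_{ju}}}\le\frac{e^{-\beta\Lambda}N_j}{M(1-\rho)}.$$
Using $\log H\ge(1-e^{-\Lambda})/M$ and the definition of $\beta^*$, we get
$$\langle\lambda\rangle\ge\frac nM(1-e^{-\Lambda})\Big\{1-\frac{e^{-\Lambda(\beta-\beta^*)}}{1-\rho}\Big\}. \tag{9}$$

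Choose
$$m=\lceil n^{2/5}\rceil,\qquad M=\lceil n^{9/10}\rceil. \tag{10}$$
By Chernoff's inequality and a union bound, $\rho\le2n^{-3/10}$ with probability tending to one. If $\beta\ge\beta^*$, then (9) gives $\langle\lambda\rangle\ge-o_p(1)$, while $K\asymp n^{1/10}$. Thus $\langle\lambda+rK\rangle\to\infty$ in probability for every $r>0$, which excludes any inequality of the form (3). ■

## B Proof of Theorem 2

We use Theorem 3, whose proof in Appendix D does not depend on this appendix.

*Sufficiency in (a), (b) and (c).* In (a) and (b), $L$ is constant and $c$ is eventually bounded away from zero. In Case (ii), apply Theorem 3 with $\mathcal M=\mathcal M_1$ and $\mathcal M'=\mathcal M_2$. In Case (i), $J^{\mathcal M_2}\ge2k_0n/a$ and $\bar J^{\mathcal M_1}=o(n/a)$, so the theorem applies with the roles exchanged.

In (c), eventually $a\ge2a^*(\Lambda_n)$. Then $c\ge\beta^*/(8L)\ge(\log n)^{-2}$ for large $n$. The powers of $n$ in the assumptions dominate these logarithmic factors, and the same two applications work.

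*Sufficiency in (d).* By (b), we may suppose $1<a_\infty<\infty$. Compactness has two consequences. First, a finite net in the supremum norm and the law of large numbers give
$$\sup_\theta|\lambda+K|=o_p(n)$$
in each model. Second, $K/n$ converges uniformly on the compact set to a continuous function that vanishes only at the truth. So for every $\eta>0$ there is $k_1>0$ such that, for large $n$, the inequality $K(\theta)\le k_1n$ implies $\|\log f_\theta-\log f_T\|_\infty\le\eta$.

Consider a model with $\bar J=o(n)$, and put $Q=Q_{4La}$. Then $Q(K)=o(n)$, so for every $k_1>0$, eventually $Q(K\le k_1n/2)\ge1/2$. With respect to $Q$, the tempered posterior and $Q_a$ have densities proportional to
$$\exp\Big\{-\Big(\frac1{2a}-\frac1{4La}\Big)K+o_p(n)\Big\}\quad\text{and}\quad\exp\Big\{-\Big(\frac1a-\frac1{4La}\Big)K\Big\},$$
where the remainder is uniform in $\theta$. With probability tending to one, both give $\{K>k_1n\}$ a mass exponentially small in $n$. Recall also that $|\lambda|$ and $K$ are at most $n\Lambda$.

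In Case (i) it follows that $\langle\lambda\rangle^{\mathcal M_1}=o_p(n)$, whereas $\langle\lambda\rangle^{\mathcal M_2}\le-k_0n+o_p(n)$.

In Case (ii), choose $\eta\le\Lambda/2$ with $a^*(2\eta)<a_\infty$, and condition both priors on the corresponding set $\{K\le k_1n\}$. This changes each $IC$ by $o_p(1)$ and $J^{\mathcal M_1}$ by $o(1)$. It leaves $\bar J^{\mathcal M_2}$ bounded, because $Q_t(K)$ cannot increase under this conditioning or when $t$ decreases. The conditioned models have spread at most $2\eta$, and Theorem 3 applies.

*The parametric competitor.* In all the counterexamples, $f_T$ is uniform on $[0,1]$. The model $\mathcal M_2$ is $f_\theta(y)\propto e^{\theta y}$, with a uniform prior on $|\theta|\le\min(1,\Lambda/2)$. Its spread is at most $\Lambda$. Its loss is convex and vanishes at zero, so integration by parts gives $Q_t(K)\le Q_t(\theta K')\le t$. Hence $J_t\le2$, and we are in Case (ii).

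In this regular model, $\max\lambda$ converges in law to $\chi_1^2/2$. For bounded $a(n)$, Laplace's method gives $\langle\lambda\rangle=\max\lambda-a+o_p(1)$. Two conclusions follow.

- If $\langle\lambda\rangle^{\mathcal M_1}\to\infty$ in probability, the error rate tends to one.
- If $a_\infty<\infty$ and $\langle\lambda\rangle^{\mathcal M_1}\ge-o_p(1)$, its lower limit is at least $P(\chi_1^2<2a_\infty)>0$.

*Necessity in (a), (b) and (c).* Let $\mathcal M_1$ be the notch model with (10). Since $K$ is constant, $J_t=2K/t$. Thus (4) and the dimension conditions of (c) hold when $a=n^{o(1)}$ and $\Lambda$ is constant or equals $C\log n$.

If $a_\infty\le a^*(\Lambda)$, then $\langle\lambda\rangle\ge-o_p(1)$ by (9). This proves necessity in (a). Since $a^*(\Lambda)\to\infty$, it also proves necessity in (b).

If the condition in (c) fails, then $a(n)\le A\log n/\log\log n$ along a subsequence, for some $A$. Take $\Lambda_n=8A\log n$. Along that subsequence, eventually $\beta\ge2\beta^*$, and (9) gives $\langle\lambda\rangle\to\infty$ in probability.

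*A fixed prior in (a).* Suppose $a_\infty<a^*(\Lambda)$. Fix $b\in(\beta^*,1)$ with $b\le1/(2a_\infty)$. Since $\langle\lambda\rangle$ increases with the power, it suffices to work at power $b$.

For $M=2,4,8,\dots$, give weight proportional to $e^{-M}$ to the notch model with $m=M^2$. Let $Z_M$ be the integral of $e^{b\lambda}$ against the uniform prior of that model. Under this prior the mean of $\lambda$ equals $-K$ for every sample. Jensen's inequality therefore gives $Z_M\ge e^{-n\Lambda/M}$.

The function $bx+1-b-x^b$ is nonnegative, and at $x=He^{-\Lambda}$ it is bounded below by some $c_1>0$, uniformly in $M$. Hence $Ee^{bl_i}\le1-c_1/M$ and $EZ_M\le e^{-c_1n/M}$.

A single level with $M\asymp\sqrt n$ shows that $\sum_Me^{-M}Z_M\ge e^{-c_2\sqrt n}$. For a large constant $A$, the expected posterior mass of the levels outside $[\sqrt n/A,A\sqrt n]$ is therefore $O(e^{-\sqrt n})$. As $|\lambda|\le n\Lambda$, they contribute $o_p(1)$ to $\langle\lambda\rangle$.

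The remaining levels are bounded in number. Each has $m\asymp n$, so $\max_jN_j=O_p(\log n)$ and $\rho=o_p(1)$. Applying (9) to each of them gives $\langle\lambda\rangle\ge c_3\sqrt n$ with probability tending to one, for some $c_3>0$. Finally, $-\log\Pi(K/n\le\epsilon)\asymp1/\epsilon$, so Example 2 gives $J\asymp\bar J\asymp\sqrt n$, and (4) holds.

*Necessity in (d).* Suppose $a_\infty\le1$. Let $\phi$ be a cubic spline supported in $[0,1]$, with $\phi(1-y)=-\phi(y)$ and $\int\phi^2=1$. Put
$$m=\lceil n^{1/5}\rceil,\qquad\tau^2=\frac{\log n}n,\qquad\phi_j(y)=\phi(my-j+1).$$
Let $\theta$ be uniform on $\{-1,1\}^m$, and define
$$\log f_\theta=\tau\sum_{j=1}^m\theta_j\phi_j-k,\qquad k=\log\int_0^1e^{\tau\phi}=\frac{\tau^2}2+O(\tau^4).$$
There are finitely many of these functions for each $n$, and they tend to zero uniformly. Together with the log-densities of $\mathcal M_2$, they form a compact set. Also $K=nk\sim\frac12\log n$, so (4) holds.

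With $S_j=\sum_i\phi_j(y_i)$,
$$\langle\lambda\rangle=\sum_j\tau S_j\tanh(\beta\tau S_j)-nk.$$
The $\phi_j$ are bounded, have disjoint supports and mean zero, and satisfy $\int\phi_j^2=1/m$. Expanding the sums shows that $\sum_jS_j^2$ has mean $n$ and variance $O(n^2/m)$, and that $E\sum_jS_j^4=O(n^2/m)$. Since $x\tanh(\beta x)=\beta x^2+O(x^4)$,
$$\langle\lambda\rangle=(\beta-\tfrac12)\log n+o_p(1)\ge-o_p(1).$$
The error rate does not tend to zero. ■

## C Proof of Corollary 1

Use the uniform prior, and let $\hat\theta$ maximize the concave function $\lambda$. Then $\lambda(\hat\theta)-\lambda(\theta)\le\nabla\lambda(\theta)\cdot(\hat\theta-\theta)$. Apply the divergence theorem to the field $(\hat\theta-\theta)e^{\beta\lambda(\theta)}$. Its outward flux is nonpositive by convexity of the parameter set, so
$$\beta\langle\nabla\lambda\cdot(\hat\theta-\theta)\rangle\le d.$$
Thus $\max\lambda-2ad\le\langle\lambda\rangle$. Theorem 1 and Markov's inequality finish the proof. ■

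## D Proof of Theorem 3

We use the following form of Bernstein's inequality (Boucheron, Lugosi and Massart 2013, Chapter 2). If the $V_i\le\Lambda$ are independent and $\sum_iEV_i^2\le v$, then
$$P\Big\{\sum_i(V_i-EV_i)\ge u\Big\}\le\exp\Big(-\frac{u^2}{2v+2\Lambda u/3}\Big).$$
Take $V_i=-Q(l_i)$ for a nonrandom probability measure $Q$. By (5), for positive $u\ge Q(K)/2$,
$$P\{Q(\lambda)\le-Q(K)-u\}\le e^{-u/(5L)}. \tag{11}$$

*An upper bound for $\mathcal M$.* Put $\kappa=Q_a(K)=aJ^{\mathcal M}/2$, which we may assume positive. The tempered posterior is the tilt of $Q_a$ by $e^{\beta(\lambda+2K)}$. Therefore
$$\langle\lambda+2K\rangle\ge Q_a(\lambda+2K).$$
By (11), the right side is at least $\kappa/2$ outside an event of probability at most $e^{-\kappa/(10L)}$. If in addition $\langle\lambda\rangle\ge-c\kappa/8$, then
$$\langle\lambda+cK\rangle\ge(1-c/2)\langle\lambda\rangle+c\kappa/4\ge c\kappa/8.$$
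Theorem 1 now gives
$$P\{\langle\lambda\rangle^{\mathcal M}\ge-c\kappa/8\}\le e^{-\kappa/(10L)}+e^{-c^3\kappa/32}. \tag{12}$$

*A lower bound for $\mathcal M'$.* In this model put $Q=Q_{4La}$, $b=\beta/L$ and $u=c\kappa/48$. The hypothesis of the theorem says that $Q(K)\le u$. Since $b/2=1/(4La)$, the convex function
$$F(z)=\log Q\big(e^{z\lambda+bK/2}\big)$$
satisfies $F'(\beta)=\langle\lambda\rangle$. By Jensen's inequality and (11),
$$F(\beta)\ge\beta Q(\lambda)\ge-2\beta u$$
outside an event of probability at most $e^{-u/(5L)}$.

Let $W=\lambda+K/2$. The bound $e^x\le1+x+x^2$ for $|x|\le1$, together with (5), gives $Ee^{W/(2L)}\le1$ for each $\theta$. As $2\beta\le1$, Jensen's and Markov's inequalities give
$$F(b)=\log Q(e^{bW})\le2\beta\log Q\big(e^{W/(2L)}\big)\le\beta u$$
outside an event of probability at most $e^{-u/2}$. Off these two events, since $b\le\beta/2$,
$$\langle\lambda\rangle^{\mathcal M'}\ge\frac{F(\beta)-F(b)}{\beta-b}\ge-6u=-c\kappa/8. \tag{13}$$

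Because $c\le1/(8L)$, each of the four exceptional probabilities in (12) and (13) is at most $e^{-c^3\kappa/32}$. Their sum gives the stated bound. ■

## E Proof of Corollary 2

In any one candidate, let $\nu$ be the tempered posterior computed without $y_i$. Tilting increases the mean, so $\langle l_i\rangle\ge\nu(l_i)$. Also $\nu(k_i)\le e^{\beta\Lambda}\langle k_i\rangle$. Taking expectations and summing over $i$ gives
$$-E\langle\lambda\rangle\le e^{\beta\Lambda}E\langle K\rangle.$$

Take $r>0$ and $s_0$ as in Lemma 2, and put $A_j=\langle\lambda+rK\rangle^{\mathcal M_j}$. That lemma and Jensen's inequality give $E\max_jA_j\le s_0^{-1}\log p$. By the definition of $\widehat{\mathcal M}$, for every $j$,
$$r\langle K\rangle^{\widehat{\mathcal M}}\le\max_hA_h-\langle\lambda\rangle^{\mathcal M_j}.$$
Hence
$$E\langle K\rangle^{\widehat{\mathcal M}}\le\frac{e^{\beta\Lambda}}r\min_jE\langle K\rangle^{\mathcal M_j}+\frac{\log p}{rs_0}.$$
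The choice $r=c$, $s_0=c^2/4$ proves the first assertion. For the second, the largest value of $r$ allowed in Lemma 2 tends to one as $\beta$ and $\delta$ tend to zero. Fix $\delta$ small enough, and then take $a_0$ large enough. ■

## F Proof of Theorem 4

Subtract the true mean and divide by the standard deviation. The data become a standard normal vector $z$, a candidate mean becomes a vector $\theta$, and
$$K=|\theta|^2/2,\qquad\lambda=\theta\cdot z-K.$$
Define the finite positive functions
$$U(z)=\int e^{\beta\lambda}d\Pi,\qquad V(z)=\int e^{(\beta+\delta)\theta\cdot z-(\beta+2\beta\delta+\delta^2)K}d\Pi.$$
By Jensen's inequality,
$$\log(V/U)\ge\delta\langle\lambda+(1-2\beta-\delta)K\rangle.$$
It suffices to bound the probability of $B=\{V\ge e^{\delta t}U\}$.

Let $z'$ be a standard normal vector, jointly normal with $z$, whose cross-covariance with $z$ is $\beta/(\beta+\delta)$ times the identity. The normal moment generating function gives $E\{V(z')|z\}=U(z)$. The two vectors can be represented as conditionally independent copies given a common normal vector, so
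$$P(B)^2\le P(z\in B,\ z'\in B).$$
Now use the symmetry of the pair and the inequality $x+1/x\ge2$:
$$P(z\in B,\ z'\in B)\le E\Big\{1_B(z)1_B(z')\frac{V(z')}{V(z)}\Big\}\le E\Big\{1_B(z)\frac{U(z)}{V(z)}\Big\}\le e^{-\delta t}P(B).$$
Therefore $P(B)\le e^{-\delta t}$. ■
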